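# Hidden Frames: A Central Limit Theorem for Convex Bodies and the Bayes Point Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Bayes point machine* predicts with the mean of a posterior in the hope of matching its majority vote. For general data the known guarantee is Grünbaum's inequality, which allows the mean to lose the vote by 63% to 37%. This paper addresses that gap with a new central limit theorem. Every isotropic distribution with a Poincaré inequality, and so every convex body in isotropic position, carries a *hidden frame* that acts like the coordinate axes of a product measure. Each one-dimensional marginal is Gaussian up to the Poincaré constant times the square root of its Lyapunov ratio in that frame. No independence or symmetry is required, and the square root is optimal. A dimension-free companion theorem applies to Gaussian process classification with any training set and any labels. It follows that, for labels drawn from the prior, the centre-of-mass kernel interpolator asymptotically attains the Bayes risk for every normalised kernel and every input distribution whose nearest-neighbour correlation tends to zero.

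## 1 Introduction

Can one classifier do the work of a whole posterior? Watkin (1993) argued that it can for a large perceptron with random inputs, where the centre of mass of version space should match the optimal Bayesian vote. Herbrich et al. (2001) built kernel machines on this idea. Bernstein, Farhang and Yue (2021) proposed it as an explanation of why kernel interpolators and wide neural networks (NNs) generalise. This paper gives a general condition under which the idea is correct.

### 1.1 The Centre-of-Mass Interpolator

Let $f$ be a centred Gaussian process (GP) with kernel $k$, conditioned to have given signs on $X=\{x_1,\dots,x_n\}$. Write $\Upsilon=f(X)$. The **posterior mean** and the **vote** are
$$m(x):=\mathbb E f(x)=K_{xX}K_{XX}^{-1}\,\mathbb E\Upsilon,\qquad v(x):=\mathbb E\operatorname{sign}f(x),$$
with a pseudo-inverse if the Gram matrix $K_{XX}$ is singular. Thus $m$ is the kernel interpolator of the centre-of-mass labels.

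The Gibbs, Bayes and Bayes point machine (BPM) classifiers return the signs of $f(x)$, $v(x)$ and $m(x)$. Their errors on a test distribution $\mathcal D$ are written $\varepsilon_{\rm Gibbs}$, $\varepsilon_{\rm Bayes}$ and $\varepsilon_{\rm BPM}$.

### 1.2 Mean vs. Majority

A halfspace containing the mean of a log-concave distribution has mass at least $1/e$ (Grünbaum, 1960; Caplin and Nalebuff, 1991). Bernstein et al. deduced that $\varepsilon_{\rm BPM}\le e\cdot\varepsilon_{\rm Gibbs}$. Their more optimistic bound contains the probability $\Delta$ that the BPM and Bayes classifiers disagree, which they left uncontrolled.

The two classifiers would agree if the posterior law of $f(x)$ were Gaussian. What is missing is therefore a central limit theorem (CLT).

### 1.3 Random vs. Structured Directions

The CLT for convex bodies says that a marginal in a *uniformly random* direction is nearly Gaussian (Klartag, 2007). Kernel features are far from uniform. They typically occupy a set of measure zero, about which that theorem says nothing.

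For independent coordinates, Lyapunov's theorem treats each direction $a$ individually: the marginal is nearly Gaussian whenever $\sum_i|a_i|^3$ is small. A general convex body has no independent coordinates. The main finding here is that it obeys such a theorem anyway.

### 1.4 Contributions

On the geometric side, the paper proves that:

- **§3.2** Every isotropic distribution on $\mathbb R^n$ with Poincaré constant $\kappa$ has a frame $\mu$ such that *every* unit direction $a$ has Gaussian error at most $\kappa\,(\tfrac13\int|a\cdot u|^3d\mu)^{1/2}$. For fixed $\kappa$ and accuracy, all non-Gaussian directions lie in $O(n)$ spherical caps.
- **§3.3** Lipschitz images of Gaussians satisfy a dimension-free Wasserstein bound along an arbitrary distribution of directions.

On the learning side, it shows that:

- **§4** GP predictions are nearly Gaussian in the absence of near neighbours, whatever the labels. When posterior correlations are weak, the interpolator also tracks the vote.
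- **§5** If $k(x,x)=1$ and the labels come from the prior, then for iid inputs
$$\mathbb E[\varepsilon_{\rm BPM}-\varepsilon_{\rm Bayes}]\le C\Big(\mathbb E\max_{i\le n}|k(x,x_i)|\Big)^{1/18}$$
with an absolute constant $C$.

Two examples mark the limits of the theory:

- **§6** The square root in §3.2 cannot be improved, and the maximum in §5 cannot be replaced by an average.

## 2 Related Work

**Random marginals.** The Gaussianity of typical projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). Klartag (2007) proved it for convex bodies, and Bobkov et al. (2020) obtained fast rates under a Poincaré inequality. Jiang et al. (2020) allow the direction to be drawn from a second log-concave distribution. Theorem 1 instead gives a criterion for each individual direction.

**Symmetric bodies.** Bounds for individual directions are known under reflection symmetries, for a tight frame of reflections (Meckes and Meckes, 2007) and for unconditional bodies (Klartag, 2009). These are the closest precedents. There the symmetry supplies the frame, whereas here a frame is shown to exist without any symmetry.

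**Gaussian approximation.** The proofs borrow several tools. Iterated Poincaré inequalities appear in work on Stein kernels (Fathi, 2021). Controlling Gaussianity through the operator norm of a Hessian is due to Chatterjee (2009), and the martingale coupling in §3.3 follows Eldan et al. (2020). The new ingredient is the interpolation in §3.1, which handles every scale of the test distribution's spectrum at once.

**Bayesian classification.** Gaussian predictive laws are assumed in mean-field methods (Opper and Winther, 2000) and supported by experiment (Kuss and Rasmussen, 2005). Rigorous high-dimensional analyses of generalised linear models with random designs include Barbier et al. (2019) and Sáenz and Sur (2026). The results in §4 need no randomness in the training set, no smoothness of the likelihood and no bound on the conditioning of the Gram matrix.

## 3 Theory of the Hidden Frame

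> *How many axes can a convex body hide?*

Throughout, $Z$ is a standard normal variable with distribution function $\Phi$, and $C,c>0$ are absolute constants. Ties are broken by $\operatorname{sign}0=+1$.

A random vector $w\in\mathbb R^n$ is **isotropic** if it has mean zero and identity covariance. It has **Poincaré constant** $\kappa$ if $\operatorname{Var}h(w)\le\kappa\,\mathbb E|\nabla h(w)|^2$ for all locally Lipschitz $h$. This implies that all moments of $w$ are finite. Two published theorems will be used:

1. An isotropic log-concave vector in $\mathbb R^n$ has Poincaré constant $C\log(2n)$ (Klartag, 2023). Any improvement of this bound carries over to the results below.
2. A distribution whose density with respect to the standard Gaussian is log-concave is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000). This includes conditioning on a convex set.

A **frame** is a positive measure $\mu$ on the unit sphere of $\mathbb R^n$ with $\int uu^Td\mu=I$. An orthonormal basis is one example. Every frame has total mass $n$, and the frames form a convex, weakly compact set. The **Lyapunov ratio** of a vector $a$ is
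$$L_\mu(a):=\int|a\cdot u|^3\,d\mu(u).$$

The **Gaussian error** of a standardised random variable $U$ is its Zolotarev distance from $Z$:
$$\zeta(U):=\sup\{\mathbb E\varphi(U)-\mathbb E\varphi(Z):\ \varphi\in C^3,\ |\varphi'''|\le1\}.$$
Smoothing a step function over width $r$ gives $|\mathbb P(U\le s)-\Phi(s)|\le r+C\zeta(U)/r^3$. Hence
$$\sup_s|\mathbb P(U\le s)-\Phi(s)|\le C\zeta(U)^{1/4}.\tag{1}$$

Finally, the **Lindeberg level** of a random vector $a$ in the unit ball of $\mathbb R^n$ is
$$\lambda(a):=\inf\Big\{\delta>0:\ n\,\mathbb E\big[(a\cdot u)^2\,\mathbb I[|a\cdot u|>\delta]\big]\le\delta^2\ \text{ for all unit }u\Big\}\le1.$$
It is small when no fixed direction is likely to correlate with any of $n$ draws of $a$. Since a frame has mass $n$, every frame and every $\delta>\lambda(a)$ satisfy
$$\mathbb E\int(a\cdot u)^2\,\mathbb I[|a\cdot u|>\delta]\,d\mu\le\delta^2.\tag{2}$$
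Splitting the integral that defines $L_\mu$ at level $\delta$ then gives $\mathbb EL_\mu(a)\le2\lambda(a)$.

### 3.1 A Resolvent Lemma

Both CLTs grow a direction from zero along a particular path. The path switches on the weak principal components of the direction's distribution first, and the strong ones last. Primes on random variables denote independent copies, and $\mathbb E'$ averages over the copy.

**Lemma 1 (Resolvent frame).** *Let $a$ be a random vector in the unit ball of $\mathbb R^n$, and let $q$ be a bounded random scalar on the same probability space. For $t>0$, set*
$$S:=\mathbb E[q^2aa^T],\qquad R_t:=t(S+tI)^{-1},\qquad a_t:=R_ta.$$

*(i) The path satisfies $|a_t|\le|a|$ and $t\dot a_t=(I-R_t)a_t$. Almost surely on $\{q\ne0\}$, it tends to $0$ as $t\to0$ and to $a$ as $t\to\infty$.*

*(ii) $\int_0^\infty\|I-R_t\|_F^2\,dt\le\mathbb Eq^2$.*

*(iii) There is a frame $\mu$ such that, for every value of $a$ and every nondecreasing $\theta\ge0$,*
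$$\int_0^\infty\mathbb E'\big[q'^2(a_t\cdot a_t')^2\,\theta(|a_t\cdot a'_t|)\big]\frac{dt}{t^2}\le\frac13\int(a\cdot u)^2\,\theta(|a\cdot u|)\,d\mu(u).$$

*Proof.* On an eigenspace of $S$ with eigenvalue $s$, the matrix $R_t$ acts as $t/(s+t)$. Also, $a$ lies in the range of $S$ almost surely on $\{q\neq0\}$. This gives (i).

Since $\int_0^\infty s^2(s+t)^{-2}dt=s$, the integral in (ii) equals $\operatorname{tr}S\le\mathbb Eq^2$.

For (iii), write $a_t\cdot a_t'=a\cdot z$, where $z:=R_t^2a'$ has norm at most one. Let $\nu$ be the image of the measure $3q'^2\,d\mathbb P'\,dt/t^2$ under $z$. Because
$$\int_0^\infty\frac{s\,t^2}{(s+t)^4}\,dt=\frac13\qquad\text{for every }s>0,$$
the matrix $\int zz^Td\nu=3\int R_t^2SR_t^2\,dt/t^2$ is the orthogonal projection onto the range of $S$.

Push $|z|^2d\nu$ forward under $z\mapsto u=z/|z|$, and add unit masses on an orthonormal basis of $\ker S$. The result is a frame. The claim follows from
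$$(a\cdot z)^2\theta(|a\cdot z|)\le|z|^2(a\cdot u)^2\theta(|a\cdot u|).\qquad\square$$

### 3.2 A CLT for Every Direction

> **Theorem 1 (Hidden frame CLT).** *Let $w\in\mathbb R^n$ be isotropic with Poincaré constant $\kappa$. There is a frame $\mu$ such that every unit vector $a$ satisfies*
> $$\zeta(a\cdot w)\le\kappa\sqrt{L_\mu(a)/3}.$$

*Proof.* Consider pairs $(a,\varphi)$ with $|a|=1$ and $|\varphi'''|\le1$, and set
$$q(a,\varphi):=\mathbb E_w\varphi(a\cdot w)-\mathbb E\varphi(Z).$$
Let $\pi$ be a distribution on finitely many pairs. The first three steps show that the frame given by Lemma 1 for $(a,q)$ under $\pi$ satisfies
$$\mathbb E_\pi q^2\le\tfrac13\kappa^2\,\mathbb E_\pi L_\mu(a).\tag{3}$$

*Step 1: interpolate.* Define
$$\varphi_t(s):=\mathbb E\varphi\big(s+\sqrt{1-|a_t|^2}\,Z\big),\qquad G(t):=\mathbb E_w\varphi_t(a_t\cdot w).$$
Then $|\varphi_t'''|\le1$. When $q\ne0$, Lemma 1(i) gives $G(\infty)-G(0)=q$. By the heat equation and isotropy,
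$$\dot G(t)=\mathbb E_w\big[(\dot a_t\cdot w)\,\varphi_t'(a_t\cdot w)\big]-(\dot a_t\cdot a_t)\,\mathbb E_w\varphi_t''(a_t\cdot w)=\mathbb E_w\big[(\dot a_t\cdot w)\,h_t(w)\big],$$
where
$$h_t(w):=\varphi_t'(a_t\cdot w)-(a_t\cdot w)\,\mathbb E_w\varphi_t''(a_t\cdot w).$$
This function has $\mathbb E_w\nabla h_t=0$ and $\nabla^2h_t=\varphi_t'''(a_t\cdot w)\,a_ta_t^T$.

*Step 2: average over directions.* Define the vector field $V_t(w):=\mathbb E_\pi[q\,h_t(w)\,a_t]$. By Lemma 1(i), isotropy and Cauchy–Schwarz,
$$\mathbb E_\pi[q\,\dot G(t)]=\frac1t\,\mathbb E_w\big[(I-R_t)w\cdot V_t(w)\big]\le\frac{\|I-R_t\|_F}{t}\Big(\mathbb E_w|V_t-\mathbb E_wV_t|^2\Big)^{1/2}.\tag{4}$$

*Step 3: apply Poincaré twice.* Every entry of $\nabla V_t$ has mean zero, so
$$\mathbb E_w|V_t-\mathbb E_wV_t|^2\le\kappa\,\mathbb E_w\|\nabla V_t\|_F^2\le\kappa^2\,\mathbb E_w\|\nabla^2V_t\|_F^2.$$
Here $\nabla^2V_t=\mathbb E_\pi[q\,\varphi_t'''(a_t\cdot w)\,a_t^{\otimes3}]$. Expanding the square gives
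$$\|\nabla^2V_t\|_F^2\le\mathbb E_\pi\mathbb E'\big[|qq'|\,|a_t\cdot a_t'|^3\big]\le\mathbb E_\pi\mathbb E'\big[q'^2|a_t\cdot a_t'|^3\big].$$
The last step uses $2|qq'|\le q^2+q'^2$ and symmetry between the copies.

Now integrate (4) over $t$ and apply Cauchy–Schwarz. Lemma 1(ii), together with Lemma 1(iii) for $\theta(s)=s$, yields
$$\mathbb E_\pi q^2\le(\mathbb E_\pi q^2)^{1/2}\cdot\kappa\,\big(\tfrac13\mathbb E_\pi L_\mu(a)\big)^{1/2}.$$
This is (3).

*Step 4: find one frame for all directions.* Fix $N$ pairs. As $\mu$ ranges over frames, the vectors
$$\big(\tfrac13\kappa^2L_\mu(a_i)-q_i^2\big)_{i\le N}$$
form a compact convex set. If this set missed the nonnegative orthant, a separating hyperplane would give a distribution $\pi$ for which (3) fails for every frame. So some frame works for all $N$ pairs. The frames that work for any one pair form a closed set, and compactness gives a frame that works for all pairs. $\square$

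A frame has mass only $n$, which limits how many directions it can correlate with.

**Corollary 1 (Few exceptional directions).** *In the setting of Theorem 1, fix $\delta\in(0,1]$. Call a unit vector exceptional if $\zeta(a\cdot w)\ge\kappa\sqrt\delta$. Any family of exceptional vectors with pairwise correlations $|a_i\cdot a_j|\le\delta^2/2$ has at most $n/\delta$ members.*

*Consequently there are unit vectors $a_1,\dots,a_N$, with $N\le n/\delta$, such that every unit $a$ with $\max_i|a\cdot a_i|\le\delta^2/2$ satisfies*
$$\zeta(a\cdot w)<\kappa\sqrt\delta,\qquad\big|\mathbb P(a\cdot w\le0)-\tfrac12\big|\le C(\kappa^2\delta)^{1/8}.$$

*Proof.* An exceptional $a$ has $L_\mu(a)\ge3\delta$. The region $|a\cdot u|\le\delta$ contributes at most $\delta$, so
$$\int(a\cdot u)^2\,\mathbb I[|a\cdot u|>\delta]\,d\mu\ge2\delta.$$
Take a family $a_1,\dots,a_N$ as in the statement. For a unit $u$, let $J=\{i:|a_i\cdot u|>\delta\}$ and $s=\sum_{i\in J}(a_i\cdot u)^2$. Gershgorin's bound on the Gram matrix of $(a_i)_{i\in J}$ gives
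$$s\le1+|J|\delta^2/2\le1+s/2,$$
so $s\le2$. Integrating against $\mu$ gives $2\delta N\le2n$. For the second claim, take a maximal family and apply (1). $\square$

For a convex body, this says that outside $n\operatorname{polylog}n$ narrow families of directions, Grünbaum's $1/e$ improves to $\tfrac12-o(1)$.

### 3.3 A CLT without Whitening

A GP posterior may be very anisotropic, and whitening it brings in Klartag's logarithm. This subsection avoids both steps, starting from an inequality for tensors.

**Lemma 2 (Tensor slices).** *Let $T$ be a trilinear form on $\mathbb R^n\times\mathbb R^p\times\mathbb R^p$. Suppose that inserting a unit vector into any one slot leaves a matrix of Frobenius norm at most one. Then every random vector $a$ in the unit ball of $\mathbb R^n$ satisfies*
$$\mathbb E\|T(a,\cdot,\cdot)\|_{\rm op}^2\le6\lambda(a).$$

*Proof.* Choose unit vectors $b,c$, measurably in $a$, with $q:=T(a,b,c)=\|T(a,\cdot,\cdot)\|_{\rm op}$. Apply Lemma 1 separately to $(a,q)$, $(b,q)$ and $(c,q)$, and put
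$$M_t:=\mathbb E[q\,a_t\otimes b_t\otimes c_t].$$
As $t$ runs from $0$ to $\infty$, the pairing $\langle T,M_t\rangle$ runs from $0$ to $\mathbb Eq^2$.

Composing one slot of $T$ with a matrix $A$ gives a tensor of Frobenius norm at most $\|A\|_F$. So Lemma 1(i) implies
$$\frac d{dt}\langle T,M_t\rangle\le\Big(\|I-R^a_t\|_F+\|I-R_t^b\|_F+\|I-R_t^c\|_F\Big)\frac{\|M_t\|_F}t.$$
Integrating, then using Cauchy–Schwarz and Lemma 1(ii), gives
$$\mathbb Eq^2\le9\int_0^\infty\|M_t\|_F^2\,\frac{dt}{t^2}.\tag{5}$$

Write $\alpha=|a_t\cdot a_t'|$, $\beta=|b_t\cdot b_t'|$ and $\gamma=|c_t\cdot c'_t|$, all at most one. As in Step 3 above, $\|M_t\|_F^2\le\mathbb E\mathbb E'[q'^2\alpha\beta\gamma]$. For $\delta>\lambda(a)$,
$$\alpha\beta\gamma\le\tfrac\delta2(\beta^2+\gamma^2)+\tfrac1\delta\,\alpha^2\,\mathbb I[\alpha>\delta].$$
By Lemma 1(iii) with $\theta=1$, the first term contributes at most $\delta/3$ to the integral in (5). By Lemma 1(iii) with $\theta(s)=\mathbb I[s>\delta]$ and by (2), so does the second. Hence $\mathbb Eq^2\le6\delta$. $\square$

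Let $W(U)$ denote the 2-Wasserstein distance from $U$ to the Gaussian with the same mean and variance. Define the increasing function $\Psi(\lambda):=12\lambda\log(1+1/\lambda)$, with $\Psi(0)=0$.

> **Theorem 2 (Dimension-free CLT).** *Let $w\in\mathbb R^n$ be a 1-Lipschitz image of a standard Gaussian vector. For every distribution of $a$ on the unit ball,*
> $$\mathbb E_a\,W(a\cdot w)^2\le\Psi(\lambda(a)),$$
> *where $W$ is computed with $a$ held fixed.*

*Proof.* Write $w=F(B_1)$, where $F$ is 1-Lipschitz and $B$ is a Brownian motion in $\mathbb R^p$. Let $g$ be a standard Gaussian vector, and define
$$F_t(z):=\mathbb EF(z+\sqrt{1-t}\,g),\qquad s_t:=|\nabla(a\cdot F_t)(B_t)|\in[0,1].$$

Fix $a$. By Itô's formula and Lévy's characterisation, $a\cdot(w-\mathbb Ew)=\int_0^1s_t\,d\beta_t$ for a scalar Brownian motion $\beta$. Put $\bar s_t:=(\mathbb Es_t^2)^{1/2}$. Then $\int_0^1\bar s_t\,d\beta_t$ is Gaussian with the same variance. Since $\mathbb E(s_t-\bar s_t)^2=2\bar s_t(\bar s_t-\mathbb Es_t)\le2\operatorname{Var}s_t$, Itô's isometry gives
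$$W(a\cdot w)^2\le2\int_0^1\operatorname{Var}s_t\,dt.$$
The Gaussian Poincaré inequality bounds $\operatorname{Var}s_t$ by $\mathbb E\|\nabla^2(a\cdot F_t)(B_t)\|_{\rm op}^2$.

For fixed $t<1$ and $z$, Gaussian integration by parts shows that
$$T(a,b,c):=\sqrt{1-t}\;b^T\nabla^2(a\cdot F_t)(z)\,c=\mathbb E\Big[\big(a^T\nabla F(z+\sqrt{1-t}\,g)\,b\big)(c\cdot g)\Big].$$
The coordinates of $g$ are orthonormal in $L^2$. For unit $a$ and $b$, Bessel's inequality therefore gives
$$\|T(a,\cdot,\cdot)\|_F^2\le\mathbb E|\nabla F^Ta|^2\le1,\qquad\|T(\cdot,b,\cdot)\|_F^2\le\mathbb E|\nabla F\,b|^2\le1.$$
The third slot follows by symmetry of the Hessian.

Lemma 2 now gives $\mathbb E_a\operatorname{Var}s_t\le6\lambda/(1-t)$, where $\lambda=\lambda(a)$. Also $\operatorname{Var}s_t\le1/4$. Thus
$$\mathbb E_aW(a\cdot w)^2\le2\int_0^1\min\Big\{\frac14,\frac{6\lambda}r\Big\}dr.$$
The right side equals $12\lambda\log\frac e{24\lambda}$ when $\lambda\le1/24$, and $1/2$ otherwise. In both cases it is at most $\Psi(\lambda)$. $\square$

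## 4 GPs, Votes and Kernel Interpolators

This section transfers the two CLTs to classification. The training inputs and labels are arbitrary, and need not be related to $\mathcal D$.

Kernels are assumed measurable, with separable reproducing kernel Hilbert space (RKHS). For a kernel with $k(x,x)\le1$ and iid inputs $x,x_1',\dots,x_n'$ from $\mathcal D$, define
$$\lambda_n(k):=\inf\Big\{\delta>0:\ n\,\mathbb E\big[h(x)^2\,\mathbb I[|h(x)|>\delta]\big]\le\delta^2\ \text{ whenever }\|h\|_k\le1\Big\},$$
$$\chi_n(k):=\mathbb E\max_{i\le n}|k(x,x_i')|.$$
The first is the kernel's Lindeberg level. The second is its **nearest-neighbour correlation**, and it controls the first outside a small set.

**Lemma 3 (Neighbours–Lindeberg).** *For $\delta\in(0,1]$, there is a set $\mathcal G$ of inputs with $\mathbb P(x\notin\mathcal G)\le8\chi_n(k)/\delta^4$ such that*
$$n\,\mathbb E\big[h(x)^2\,\mathbb I[|h(x)|>\delta,\ x\in\mathcal G]\big]\le\delta^2\qquad\text{whenever }\|h\|_k\le1.$$

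*Proof.* Let $\tau=\delta^2/2$ and $\mathcal G=\{x:\ n\,\mathbb P'(|k(x,x')|>\tau)\le\tau\}$. Given $x\notin\mathcal G$, the expected maximum of $|k(x,x'_i)|$ is at least $\tau(1-e^{-\tau})\ge\tau^2/2$. This proves the bound on $\mathbb P(x\notin\mathcal G)$.

Let $A=\{x\in\mathcal G:|h(x)|>\delta\}$ and $s=\mathbb E[h^2\mathbb I_A]$. The reproducing property gives $s=\langle h,\mathbb E[h(x)\mathbb I_A(x)k(x,\cdot)]\rangle_k$. Therefore
$$s^2\le\mathbb E\mathbb E'\big[|h(x)h(x')k(x,x')|\,\mathbb I_A(x)\mathbb I_A(x')\big].$$
Pairs with $|k|\le\tau$ contribute at most $\tau(s/\delta)^2=s^2/2$. The other pairs contribute at most $s\tau/n$, by $|k|\le1$, the inequality $2|h(x)h(x')|\le h(x)^2+h(x')^2$ and the definition of $\mathcal G$. So $s\le2\tau/n=\delta^2/n$. $\square$

### 4.1 GP Predictions Are Gaussian

Under the prior, let the coordinates of $w$ be an orthonormal basis for the span of $f(x_1),\dots,f(x_n)$. If necessary, pad $w$ to length $n$ with independent standard Gaussians. Then
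$$f(x)=a(x)\cdot w+\xi(x),\qquad a(x):=\mathbb E_{\rm prior}[f(x)\,w],\tag{6}$$
where $\xi$ is a centred GP independent of $w$. A likelihood depending on $\Upsilon$ changes only the law of $w$.

Note that $|a(x)|^2\le k(x,x)$. Also, the covariance of a process with a variable of unit variance always lies in the unit ball of the process's RKHS. In particular $\|a(\cdot)\cdot u\|_k\le1$ for unit $u$.

> **Theorem 3 (Gaussian predictions).** *Let $k(x,x)\le1$. Take any $n$ training inputs and any log-concave likelihood of $\Upsilon$ with positive evidence, such as $\mathbb I[\operatorname{sign}\Upsilon=Y]$. Under the posterior,*
> $$\mathbb E_x\,W(f(x))^2\le\min\big\{\Psi(\lambda_n(k)),\ C\chi_n(k)^{1/6}\big\}.$$

*Proof.* By Caffarelli's theorem, the posterior law of $w$ is a 1-Lipschitz image of a standard Gaussian. Adding the independent Gaussian $\xi(x)$ does not increase $W$. Since $\lambda(a(x))\le\lambda_n(k)$, Theorem 2 gives the first bound.

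For the second, apply Theorem 2 to $a(x)\mathbb I[x\in\mathcal G]$, with $\mathcal G$ from Lemma 3. Outside $\mathcal G$, use $W(f(x))^2\le2\operatorname{Var}f(x)\le2$. The total is at most $\Psi(\delta)+16\chi_n(k)/\delta^4$. Take $\delta=\chi_n(k)^{1/5}$, or let $\delta\to0$ if $\chi_n(k)=0$. $\square$

### 4.2 The Interpolator Tracks the Vote

Define the **weighted disagreement**
$$\eta:=\mathbb E_x\big[\,|v(x)|\;\mathbb I[\operatorname{sign}m(x)\ne\operatorname{sign}v(x)]\,\big].$$
It discounts near ties, and controls the raw disagreement through $\Delta\le\mathbb P(|v(x)|\le t)+\eta/t$ for every $t>0$.

If a function $\tilde v$ has the same sign as $m$, then $|v|\le|v-\tilde v|$ wherever the two classifiers disagree. So
$$\eta\le\mathbb E_x|v(x)-\tilde v(x)|.\tag{7}$$

The next result is invariant to the scale of the posterior. It allows any log-concave law for $w$, which includes the isotropic label posterior of Bernstein et al. The mean of that posterior is a positive multiple of the ordinary interpolator $K_{xX}K_{XX}^{-1}Y$.

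> **Theorem 4 (Vote–interpolator).** *Let $k(x,x)>0$, and give $w$ in (6) any log-concave density. Let $\sigma(x)^2$ and $\rho(x,x')$ be the resulting variance and correlation kernel of $f$. Then*
> $$\eta\le\mathbb E_x\Big|v(x)-\Big(2\Phi\Big(\frac{m(x)}{\sigma(x)}\Big)-1\Big)\Big|\le C\big(\lambda_n(\rho)\log^2(2n)\big)^{1/8}.$$

*Proof.* The first inequality is (7). For the second, let $\Sigma=\operatorname{Cov}w$, and put
$$\tilde w=\Sigma^{-1/2}(w-\mathbb Ew),\qquad b(x)=\Sigma^{1/2}a(x)/\sigma(x).$$
Then $|b|\le1$, and $U_x:=(f(x)-m(x))/\sigma(x)$ has the law of $b\cdot\tilde w+\sqrt{1-|b|^2}\,Z$.

Let $\mu$ be the frame of Theorem 1 for $\tilde w$, which has Poincaré constant $\kappa=C\log(2n)$. If $|\varphi'''|\le1$, then $s\mapsto\mathbb E\varphi(|b|s+\sqrt{1-|b|^2}Z)$ has third derivative bounded by $|b|^3$. So for $b\ne0$,
$$\zeta(U_x)\le|b|^3\,\zeta\big(b\cdot\tilde w/|b|\big)\le\kappa\sqrt{L_\mu(b)/3}.$$
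If $b=0$, then $U_x$ is exactly Gaussian.

For unit $u$, the function $b(x)\cdot u=\operatorname{Cov}(U_x,u\cdot\tilde w)$ lies in the unit ball of the RKHS of $\rho$. Hence $\mathbb E_xL_\mu(b(x))\le2\lambda_n(\rho)$. Apply (1) and Jensen's inequality. $\square$

The weighted disagreement is enough to transfer the $\mathcal C$-bound of Lacasse et al. (2006) to the interpolator.

**Corollary 2 (Gibbs–BPM without $\Delta$).** *Let $\alpha_{\rm Gibbs}:=\mathbb E_xv(x)^2>0$. For any distribution of test labels,*
$$\varepsilon_{\rm BPM}\le1-\frac{(1-2\varepsilon_{\rm Gibbs}-\eta)_+^2}{\alpha_{\rm Gibbs}}.$$

*Proof.* Let $v_0$ equal $v$ where the two classifiers agree, and zero elsewhere. Then $\mathbb E[yv_0]\ge1-2\varepsilon_{\rm Gibbs}-\eta$. The BPM is correct wherever $yv_0>0$, so Cauchy–Schwarz gives $\mathbb E[yv_0]\le\sqrt{\alpha_{\rm Gibbs}(1-\varepsilon_{\rm BPM})}$. $\square$

## 5 Kernel Bayes Optimality

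Suppose now that a teacher is drawn from the GP prior, independently of the inputs, and labels each input by its sign. The Bayes classifier then has the least expected error of any learning rule.

> **Theorem 5 (Optimality of the Bayes point).** *Let $k(x,x)=1$. For any $n$ training inputs and any distribution of test inputs, the centre-of-mass kernel interpolator satisfies*
> $$0\le\mathbb E[\varepsilon_{\rm BPM}-\varepsilon_{\rm Bayes}]\le\min\big\{4\Psi(\lambda_n(k))^{1/3},\ C\chi_n(k)^{1/18}\big\}.$$

*Proof.* Given the training data and $x$, the test label has mean $v(x)$. The expected excess error is therefore exactly $\mathbb E\eta$.

Conditionally on the data and $x$, couple $f(x)$ to any nondegenerate Gaussian $g(x)$ with mean $m(x)$. If the two have different signs, then $|f(x)|\le|f(x)-g(x)|$. Applying (7) with $\tilde v=\mathbb E\operatorname{sign}g$ gives, for $t>0$,
$$\mathbb E\eta\le2\,\mathbb P(|f(x)|\le t)+\frac{2\,\mathbb E(f(x)-g(x))^2}{t^2}.$$
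Averaged over the labels, a posterior draw is a prior draw. So $f(x)$ is marginally standard normal, and $\mathbb P(|f(x)|\le t)\le t$. Balancing the two terms yields
$$\mathbb E\eta\le4\big(\mathbb E(f(x)-g(x))^2\big)^{1/3}.\tag{8}$$
Choose the quantile coupling with matching variance and apply Theorem 3. $\square$

NN kernels usually contain a constant term, which keeps $\chi_n(k)$ away from zero. That term is learned quickly and does no harm.

**Corollary 3 (Dot-product kernels).** *Let $n\to\infty$, with iid inputs on a unit sphere such that $\mathbb E\max_{i\le n}|x\cdot x_i|\to0$. Let*
$$k(x,x')=\sum_{j\ge0}c_j(x\cdot x')^j,\qquad c_j\ge0,\qquad\sum_jc_j=1.$$
*The dimension, input distribution and coefficients may vary with $n$, provided that $c_0$ stays bounded away from one. Then $\mathbb E[\varepsilon_{\rm BPM}-\varepsilon_{\rm Bayes}]\to0$.*

*Proof.* Write $f=\sqrt{c_0}\,b+f_0$, where $b$ is standard normal and $f_0$ is an independent GP with kernel $k_0=k-c_0$. Since $|k_0(x,x')|\le|x\cdot x'|$, it follows that $\chi_n(k_0)\to0$.

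By Prékopa's theorem, integrating out $b$ leaves a log-concave likelihood for $f_0(X)$. Theorem 3 then couples $f_0(x)$ to a Gaussian $g_0(x)$ with the same posterior mean and with $\mathbb E(f_0-g_0)^2\to0$. Apply (8) with $g=g_0+\sqrt{c_0}\,\mathbb E[b\mid\text{data}]$. It remains to prove that $c_0\,\mathbb E\operatorname{Var}(b\mid\text{data})\to0$.

By passing to subsequences, assume that $c_0$ converges. A zero limit is immediate, so suppose that the limit lies in $(0,1)$. Given $b$ and the inputs, each label has mean
$$\psi(b)=2\Phi\big(b\sqrt{c_0/(1-c_0)}\big)-1.$$
By the Hermite expansion, two labels have conditional covariance at most $|k_0(x_i,x_j)|/(1-c_0)$. The average label $\bar y$ therefore satisfies $\mathbb E(\bar y-\psi(b))^2\to0$.

The truncation $b_M$ of $b$ to $[-M,M]$ is a Lipschitz function of $\psi(b)$, uniformly for large $n$. Applying that function to $\bar y$ gives
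$$\limsup\mathbb E\operatorname{Var}(b\mid\text{data})\le\mathbb E(b-b_M)^2.$$
Let $M\to\infty$. $\square$

The corollary covers the compositional arccosine kernel of an infinitely wide relu network of any fixed depth. For inputs uniform on the sphere or the normalised hypercube in $\mathbb R^d$, its hypothesis holds whenever $\log n=o(d)$. This includes all polynomial regimes $n\asymp d^{\ell}$ at once.

## 6 Limits of the Theory

### 6.1 The Square Root Is Necessary

For independent coordinates with bounded third moments, the Gaussian error is linear in the Lyapunov ratio. General convex bodies behave differently.

**Proposition 1.** *For $n=d(d+1)/2$, there is an isotropic log-concave $w\in\mathbb R^n$ with the following property. For every frame $\mu$, some unit $a$ has $L_\mu(a)\le C/d$ and $\zeta(a\cdot w)\ge c/\sqrt d$.*

*Proof.* Let $G$ be a $d\times(d+1)$ standard Gaussian matrix. The Wishart matrix $A=GG^T$ has density proportional to $e^{-\operatorname{tr}A/2}$ on the positive semidefinite cone, so it is log-concave. The matrix
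$$w=\frac{A-(d+1)I}{\sqrt{2(d+1)}}$$
is isotropic in the space of symmetric matrices.

For a unit $x$ and $a=xx^T$, the marginal $a\cdot w$ is a standardised chi-squared variable with $d+1$ degrees of freedom. Its third moment is $\sqrt{8/(d+1)}$. Testing against $s^3/6$ gives the lower bound on $\zeta$.

Now draw $x$ uniformly from the sphere. Write a symmetric matrix of unit Frobenius norm as $u=\alpha I/\sqrt d+u_0$, with $u_0$ traceless. For a standard Gaussian vector $g$, polar decomposition and hypercontractivity give
$$\mathbb E|x^Tu_0x|^3=\frac{\mathbb E|g^Tu_0g|^3}{\mathbb E|g|^6}\le Cd^{-3}.$$
Every frame has $\int|\alpha|^3d\mu\le\int\alpha^2d\mu=1$. Hence $\mathbb EL_\mu(xx^T)\le4(d^{-3/2}+Cnd^{-3})\le C/d$. $\square$

So the exponent $1/2$ in Theorem 1 cannot be raised, even at the cost of extra powers of $\kappa$ or $\log n$.

### 6.2 Near Neighbours Matter

**Proposition 2.** *For each $n\ge3$, there is a normalised kernel and an input distribution with $\mathbb E|k(x,x')|\le1/n$ for which $n$ iid examples, labelled by the prior, give $\mathbb E[\varepsilon_{\rm BPM}-\varepsilon_{\rm Bayes}]\ge c$.*

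*Proof.* Use the linear kernel on $n$ orthogonal copies of $\mathbb R^3$. Each copy contains four inputs: the basis vectors $e_1,e_2,e_3$ and a unit vector $z\propto se_1-e_2-e_3$. All $4n$ inputs are equally likely.

Consider the event that the test point is some $z$, and that the training sample meets its copy in exactly $e_1,e_2,e_3$, all labelled $+1$. Its probability is bounded below by an absolute constant. On this event, $f(z)$ is distributed as a positive multiple of $s|g_1|-|g_2|-|g_3|$ for independent standard normals $g_i$. Its mean is positive when $s>2$.

At $s=2$, the positive predictions form the cone spanned by $(1,0,0)$, $(1,2,0)$ and $(1,0,2)$. By the solid angle formula, its share of the positive octant is
$$\frac4\pi\arctan\frac{3-\sqrt5}2\approx0.465<\frac12.$$
Fix $s$ slightly above $2$. Then $m(z)>0$, while $v(z)$ is a fixed negative number. So $\mathbb E\eta\ge c$. $\square$

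## 7 Discussion and Future Work

### Suggestion #1: Count Neighbours

In Proposition 2 every eigenvalue of the kernel operator is at most $1/n$, yet the Bayes point is suboptimal. A large effective dimension is therefore not enough to justify it. The nearest-neighbour correlation gives a sufficient condition, and it can be estimated from unlabelled data.

### Suggestion #2: Look at the Contested Inputs

By Grünbaum's inequality, the mean and the vote can disagree only where the minority holds at least $1/e$ of the posterior. These contested inputs have probability at most $e\cdot\varepsilon_{\rm Gibbs}$. Since Theorem 4 allows any test distribution, it can be applied to $\mathcal D$ conditioned on them. With $\lambda_n$ computed under that conditional distribution, this gives the relative bound
$$\eta\le C\,\varepsilon_{\rm Gibbs}\big(\lambda_n(\rho)\log^2(2n)\big)^{1/8}.$$
This form is the useful one when the errors are already small.

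### Suggestion #3: Find the Frame

Several questions remain open. The frame of Theorem 1 comes from a separation argument, and no efficient construction is given. Its exponent is sharp for the Zolotarev distance, but the exponents for votes and risks are probably not, and they are too weak to serve as numerical certificates on small datasets. The paper also proves nothing about trained networks of finite width, whose version spaces are not convex.

## 8 Conclusion

A Poincaré inequality forces a distribution to behave, along every line, as though it were built from a frame of total weight $n$. Marginals that spread over this frame are nearly Gaussian. In GP classification, the same mechanism makes predictions nearly Gaussian when inputs lack near neighbours. For labels drawn from the prior, a single kernel interpolator then matches the error of the optimal Bayesian vote.
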